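# NONEXISTENCE OF REGULAR MARKOV PERFECT EQUILIBRIA IN THE SYMMETRIC CONTINUOUS-TIME EXHAUSTIBLE RESOURCE DUOPOLY WITH A CHOKE PRICE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two firms own private stocks of an exhaustible resource and compete in quantities in continuous time. They have the same constant unit cost and the same discount rate. Inverse demand has a finite choke price and is analytic, with negative slope, at zero output; linear demand is the leading case. This paper proves that the game has no regular Markov perfect equilibrium. Regular means that, at unequal stocks, values are continuously differentiable and strategies are continuous, and that strategies are locally Lipschitz where both stocks are also positive. Nothing is required at equal stocks. For small stocks, the equilibrium conditions are shown to have exactly one regular solution on each side of the diagonal. That solution gives the smaller firm a strictly higher profit as the stocks become equal, so the larger firm gains by making itself the smaller one. Equilibria with further discontinuities are not excluded.

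Keywords: Games/group decisions, Differential: existence of subgame perfect equilibria

Natural resources: Cournot competition with exhaustible stocks

---

Models of oil and mineral markets commonly describe a few producers, each of which allocates a finite reserve over time. The open-loop equilibria of these models, in which producers commit to entire extraction paths, are well understood (Lewis and Schmalensee, 1980; Salant, 1982; Loury, 1986). Producers that cannot commit should instead play a subgame perfect equilibrium, in which extraction depends on the remaining stocks.

Macal and Hurter (1992) proposed a method for computing such equilibria and applied it to a two-period resource duopoly. They divide the feasible space into facets, find an equilibrium on each facet, and test whether any firm gains by moving to another facet. Their results do not guarantee that any candidate passes the test. Van den Berg et al. (2012) later found two-period duopolies without a pure subgame perfect equilibrium. That failure comes from jumps in first-period best responses, and it does not decide the standard continuous-time model.

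Equilibria are known for special specifications, such as isoelastic demand (Eswaran and Lewis, 1985) and linear-quadratic models in which rising cost ends production before exhaustion (Salo and Tahvonen, 2001). For linear demand and physical exhaustion, Harris et al. (2010) derived the equilibrium partial differential equations and studied them by asymptotic and numerical methods. Much subsequent work has used mean field approximations because of the difficulty of that system (Graber and Mouzouni, 2018). We know of no earlier result that decides whether it has a classical solution.

This paper gives a negative answer for identical firms without a backstop technology, for every analytic demand curve with a finite choke price and negative slope there. The two natural facets are the regions in which one firm or the other has the smaller stock. Near the origin each carries a unique regular solution, and the pair fails the test of Macal and Hurter.

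Bressan and Shen (2004) and Bressan (2011) showed that the equations of a differential game need not be hyperbolic, and that they are then ill posed. The present system is hyperbolic near the exhaustion boundaries and elliptic between them. Its data are analytic, so ill-posedness alone does not prevent existence. The obstruction is that either boundary already determines the solution up to the diagonal, and the two determinations disagree.

Section 1 formulates the game. Section 2 proves existence and uniqueness on one side of the diagonal. Section 3 deduces nonexistence for the game.

## 1 MARKOV PERFECT EQUILIBRIUM FORMULATION

### 1.1 Notation

| Symbol | Meaning |
|---|---|
| $x,\ y$ | stocks of firms 1 and 2 |
| $a,\ b$ | their extraction rates, with $Q=a+b$ |
| $V,\ Z$ | their discounted profits |
| $P(Q)$ | price net of the common unit cost |
| $m(y),\ M(y)$ | extraction rate and value of a monopolist with stock $y$ |
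| $T_\varepsilon$ | the triangle $\{0\le x<y<\varepsilon\}$ |

Symbols introduced within a proof are local to it.

### 1.2 The Duopoly Game

**Assumption 1:** *$P:[0,\infty)\to\mathbf R$ is continuous, nonincreasing, and real analytic near $0$, with $P(0)>0>P'(0)$. The firms have a common positive discount rate.* □

We choose units so that $P(0)=1$, $P'(0)=-1$, and the discount rate is $1$.

**Definition 2:** *Markov strategies on $[0,\varepsilon)^2$ are Borel functions $a,b\ge0$ with $a(0,y)=b(x,0)=0$. They form a Markov perfect equilibrium (MPE) if the following holds from every state. The system $\dot x=-a$, $\dot y=-b$ has an absolutely continuous solution, with profits*
$$V=\int_0^\infty e^{-\tau}aP(Q)\,d\tau,\qquad Z=\int_0^\infty e^{-\tau}bP(Q)\,d\tau ,$$
*and neither firm earns more on any feasible path along which its rival follows the given strategy.* □

**Definition 3:** *An MPE is regular if, on $\{x\ne y\}$ including the axes, $V,Z$ are $C^1$ and $a,b$ are continuous, and if $a,b$ are locally Lipschitz on $\{x\neq y,\ x>0,\ y>0\}$.* □

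Strategies may be asymmetric, may vanish at positive stocks, and may jump across the diagonal. No uniformity is required near the origin, and no Lipschitz bound is required near the axes.

For small $y$, define the following functions of $m$:
$$\kappa=-P'(m),\qquad \Lambda=-2P'(m)-mP''(m),\qquad \omega=1-\kappa/\Lambda,\qquad c=2-\omega .$$
The monopoly solution is given by
$$n:=mm'=\frac{P(m)+mP'(m)}{\Lambda},\quad m(0)=0,\qquad M=\kappa m^2 .$$
It satisfies $M'=P(m)+mP'(m)$ and $mM''=-M'$, and $y=m^2(1+O(m))$ is analytic in $m$. Put $k=P(m)-\kappa n$ and $r_0=\sqrt{k/\kappa}$. As $y\to0$,
$$(\kappa,\Lambda,\omega,c,n,k)\to(1,2,\tfrac12,\tfrac32,\tfrac12,\tfrac12).$$

### 1.3 The Equilibrium Conditions

**Definition 4:** *A regular solution on $T_\varepsilon$ is a quadruple $(V,Z,a,b)$ with the smoothness of Definition 3 such that, for $x>0$,*
$$V=\max_{u\ge0}u\,[P(u+b)-V_x]-bV_y,\qquad Z=\max_{u\ge0}u\,[P(a+u)-Z_y]-aZ_x, \tag{1}$$
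*with the maxima attained at $a$ and $b$, and such that*
$$V(0,y)=a(0,y)=0,\qquad Z(0,y)=M(y),\qquad V\le x. \tag{2}$$
□

**Proposition 5:** *A regular MPE restricts to a regular solution on $T_\varepsilon$ for small $\varepsilon$. The same holds with the firms interchanged.*

**Proof:** A firm can use any constant rate for a short time and then return to its strategy. This gives the dynamic programming equations (1). On $x=0$ firm 2 is a monopolist. Finally, $P\le1$ gives $V\le x$. □

Where $a$ and $b$ are small and positive, (1) gives
$$V_x=P+aP',\quad bV_y=-V-a^2P',\quad aZ_x=-Z-b^2P',\quad Z_y=P+bP', \tag{3}$$
with $P$ and $P'$ evaluated at $Q$. Equating the mixed derivatives of $V$ and of $Z$ yields two quasilinear first-order equations for $(a,b)$. We call them the *strategy system*.

## 2 EXISTENCE AND UNIQUENESS ON ONE SIDE OF THE DIAGONAL

**Theorem 6:** *Let Assumption 1 hold. For some $\varepsilon>0$ there is a regular solution $(V^*,Z^*,a^*,b^*)$ on $T_\varepsilon$ that extends analytically across the diagonal for $0<y<\varepsilon$. Every regular solution coincides with it on some triangle $T_{\varepsilon'}$. There is a constant $\gamma>0$, independent of $P$, such that*
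$$V^*(y,y)-Z^*(y,y)=(\gamma+o(1))\,y^{3/2}\quad\text{as }y\to0. \tag{4}$$
□

The proof has four steps:

1. Analyze the ordinary differential equation that governs small stocks.
2. Construct the starred solution, called the reference solution, from that equation.
3. Show that every regular solution equals the reference solution near $x=0$.
4. Carry this equality across the curve on which the strategy system changes type.

### 2.1 The Small-Stock Problem

For stocks of order $\delta^2$, let rates have order $\delta$ and let $f=x-V$ and $g=y-Z$ have order $\delta^3$. The leading terms of (3) do not depend on $P$:
$$f_x=2a+b,\qquad bf_y=x-a^2,\qquad ag_x=y-b^2,\qquad g_y=a+2b. \tag{5}$$
We consider solutions in which $a,b$ are homogeneous of degree $1/2$ and $f,g$ of degree $3/2$. Put
$$\rho=a/b,\qquad x=(1+\mu)a^2,\qquad y=(1+\nu)b^2 .$$
With $D=\rho\,d/d\rho$, equality of the mixed derivatives in (5) reads
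$$(1-2\rho+2\nu)D\mu-\mu D\nu=2-2\mu-4\mu\nu,$$
$$\nu D\mu+(2/\rho-1-2\mu)D\nu=2-2\nu-4\mu\nu .$$
Conversely, these equations give a solution of (5) wherever $s=x/y=\rho^2(1+\mu)/(1+\nu)$ has nonzero derivative. The functions $f,g$ are recovered from Euler's identity.

Set
$$t=\frac{\rho}{1+\rho},\quad \bar t=1-t,\quad w=t\bar t,\quad z=1-2t,\quad \mu=\bar t+A,\quad \nu=t+B .$$
The equations become
$$(E_0+w\Pi)\binom{A'}{B'}+N\binom AB+4AB\binom11=w\binom t{\bar t}, \tag{6}$$
where
$$E_0=\begin{pmatrix}tz(1+t)&-t\bar t^2\\ t^2\bar t&\bar tz(2-t)\end{pmatrix},\qquad \Pi=\begin{pmatrix}2B&-A\\ B&-2A\end{pmatrix},$$
$$N=\begin{pmatrix}(1+t)(2+t)&2\bar t(2-t)\\ 2t(1+t)&(2-t)(3-t)\end{pmatrix}.$$

**Lemma 7:** *Let $(A,B)$ solve (6), be analytic at $t=0$, and vanish there. Then it extends to $[0,0.505]$, where*
$$0\le A,B\le0.04,\qquad B\le0.267t^2,\qquad |A'|,|B'|\le1.4 .$$
*Moreover $B'\le0.82t$ on $[0,1/8]$, and $A(1/2)<B(1/2)$.*

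**Proof:** *An approximate solution.* The decimal coefficients in the following polynomials are exact:
$$\hat A=\tfrac18t^2-\tfrac18t^3+0.031t^4-0.012t^5-0.11t^6+0.27t^7,$$
$$\hat B=\tfrac14t^2-\tfrac7{32}t^4-0.35t^5-0.46t^6-0.35t^7-1.11t^8 .$$
On $[0,1/2]$ they satisfy
$$\hat A\ge0.06t^2,\quad \hat B-\hat A\ge0.0242t^2,\quad \hat B\le\min(0.07t,\,0.029),\quad \bar t|\hat A'|,\ \bar t|\hat B'|\le0.12. \tag{7}$$
These bounds are elementary; note that $(\hat B-\hat A)/t^2$, $\hat B/t$, and $\hat B'$ are concave.

When $(\hat A,\hat B)$ is substituted in (6), the left side minus the right side is $t^4(\pi_1,\pi_2)$, with $\pi_i$ polynomials of degree 12. Table I gives their coefficients in the Chebyshev basis $T_j(4t-1)$.

**Table I** Residual Coefficients, in Units of $10^{-5}$, to the Nearest Integer

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7–12 |
|---|---|---|---|---|---|---|---|---|
| $\pi_1$ | 46 | 4 | −91 | −151 | −281 | −27 | 2 | 0 |
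| $\pi_2$ | −31 | 28 | 7 | 52 | −86 | −179 | 11 | 0 |

Allowing for rounding, $|\pi_1|\le0.0061$ and $|\pi_2|\le0.0041$ on $[0,1/2]$. Hence $|\pi|\le0.0074$ in the Euclidean norm.

*The error equation.* Let $e=(A-\hat A,B-\hat B)$. Comparing Taylor coefficients in (6) gives $e=O(t^3)$. Consider any initial subinterval of $(0,1/2]$ on which $|e|\le0.017t^2$. By (7), on this subinterval
$$0\le A<B\le\min(0.08t,\,1/30). \tag{8}$$
With $E=E_0+w\Pi$, we have $Ee'+Ne=-t^4\pi-\Gamma e$, where
$$\Gamma e=4(Be_1+\hat Ae_2)\binom11+w\binom{2\hat A'e_2-\hat B'e_1}{\hat A'e_2-2\hat B'e_1}.$$
By (7) and (8), $|\Gamma e|\le(0.64+0.36)\,t|e|=t|e|$.

Put $d=(1+34z^2-3z^4)/16$. Then
$$\det E=w\big[d+2z(\bar t(2-t)B-t(1+t)A)+w(tA+\bar tB-3AB)\big]\ge wd .$$
Also $\|E\|\le\bar t\,[z(2-t)+t\bar t+t/10]$, and
$$16\big[(1+10t)d-z(2-t)-t\bar t-t/10\big]=(1-z)(1.2-27z+173z^2+3z^3-15z^4).$$
The last factor is at least $1.2-27z+161z^2>0$. Therefore
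$$\|E^{-1}\|=\|E\|/\det E\le1/t+10. \tag{9}$$

*Stability.* The matrix $K=\operatorname{adj}(E_0)N$ satisfies $K_{12}+K_{21}\ge0$, $K_{11}-K_{22}=(3+30z^2-z^4)/8$, and
$$\tfrac12(K_{12}+K_{21})-K_{22}=\Theta:=\tfrac1{32}(6-29z+60z^2+90z^3-2z^4+3z^5)>0 .$$
The remaining part of $\operatorname{adj}(E)N$ is
$$J=w\begin{pmatrix}-4A(1+t)&A(2-t)(3t-1)\\ B(1+t)(3t-2)&4B(2-t)\end{pmatrix}.$$
By (8), $\frac12|J_{12}+J_{21}|\le2wB\le J_{22}$ and $|J_{11}|+2wB<3/8$. Gershgorin's theorem, applied to the symmetric part of $K+J$, gives
$$-e\cdot E^{-1}Ne\le\frac{\Theta}{wd}|e|^2 .$$
The identity
$$\Theta=2\bar td-\tfrac{t}{16}(-4+27z+35z^2+13z^3+9z^4)$$
shows that $\Theta/(wd)\le2/t+2(4-27z)_+$. Together with (9), this implies that $\mathcal E=|e|/t^2$ satisfies
$$\mathcal E'\le\big[6+2(4-27z)_+\big]\mathcal E+0.0074\,(t+10t^2),\qquad \mathcal E(0)=0 .$$
Since $\int_0^{1/2}2(4-27z)_+\,dt=8/27$,
$$\mathcal E\le0.0074\exp(\tfrac8{27})\int_0^{1/2}(t+10t^2)\exp(3-6t)\,dt<0.0152 .$$
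This improves the assumed bound $0.017$. The solution therefore exists on $[0,1/2]$, and (8) holds on $(0,1/2]$.

Since $\|N\|\le8$, the error equation also gives $|e'|\le0.14t(1+10t)$. The stated bounds on $[0,1/2]$ follow, using $\hat B\le t^2/4$ and $\hat B'\le t/2$.

*The final interval.* Suppose $t\in[0.5,0.505]$ and $A,B\in[0,0.04]$. The diagonal entries of $E$ have modulus at most $0.028$, and the others have modulus at least $0.123$. In each row of (6) the undifferentiated terms sum to at most $0.13$ in modulus. Hence $|A'|,|B'|\le1.4$. At $t=1/2$ both $A$ and $B$ lie in $[0.013,0.028]$, so they cannot leave $[0,0.04]$ before $t=0.505$. □

Write a covector as $(p/a,q/b)$. Up to a nonzero factor, the characteristic determinant of the strategy system for (5) is
$$4(p+q)^2-(q+\mu\rho p)(p+\nu q/\rho). \tag{10}$$
With $\alpha=1-\mu\rho$ and $\beta=1-\nu/\rho$, its discriminant is
$$\Delta=(\alpha-\beta)^2-\alpha\beta(12+2\alpha+2\beta-\alpha\beta).$$
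The system is strictly hyperbolic where $\Delta>0$ and elliptic where $\Delta<0$.

**Lemma 8:** *The solution in Lemma 7 has the following properties on $(0,0.505]$.*

*(i) $s'(t)>0$, and $s(t_1)=1$ for some $t_1\in(0.5,0.505)$.*

*(ii) Rays through the origin are noncharacteristic.*

*(iii) $\Delta$ has a simple zero $t_0<1/8$, is positive before it, and is negative after it.*

*(iv) $\gamma:=g(1,1)-f(1,1)>0$.*

**Proof:** (i) Since $|\mu'|,|\nu'|\le2.4$,
$$D\ln s=2+w\Big(\frac{\mu'}{1+\mu}-\frac{\nu'}{1+\nu}\Big)\ge0.8 .$$
Also $s(1/2)=(1.5+A)/(1.5+B)<1$, while $s(0.505)\ge(101/99)^2(1.495/1.545)>1$.

(ii) The conormal of a ray has $(p,q)$ proportional to $(1+\nu,-\rho(1+\mu))$. There (10) equals
$$4\big(1+\nu-\rho(1+\mu)\big)^2+\rho(1-\mu\nu)^2,$$
which is positive because $\mu\nu<1$.

(iii) We have $\alpha=\bar t-tA/\bar t$ and $\beta=t-\bar tB/t\in[0.733t,\,t]$. For $t\ge1/8$, $\alpha\in[0.45,0.875]$ and $\beta\in[0.091,0.505]$. Thus $(\alpha-\beta)^2<10\alpha\beta$ and $\Delta<0$.

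On $(0,1/8]$, Lemma 7 gives $\alpha>0.86$, $\alpha'<0$, and $\beta'=1+B/t^2-\bar tB'/t>0$. In this range
$$\frac{\Delta}{\alpha\beta}=\frac\alpha\beta+\frac\beta\alpha-14-2\alpha-2\beta+\alpha\beta$$
has positive derivative in $\alpha$ and negative derivative in $\beta$. It therefore decreases from $+\infty$ with negative derivative in $t$.

(iv) At $(1,1)$, Euler's identity and (5) give
$$\tfrac32(g-f)=\frac{(a-b)(a^2+b^2-1)}{ab}.$$
Here $a>b$ because $t_1>1/2$, and $a^2+b^2=(1+\mu)^{-1}+(1+\nu)^{-1}>1$ because $\mu\nu<1$. □

### 2.2 The Reference Solution

Put $\sigma=\sqrt x$, $r=a/\sigma$, $\theta=\sigma/m$, and $\theta_1=\sqrt{s(0.505)}>1$. In the coordinates $(\theta,m)$,
$$m^2\partial_x=\frac1{2\theta}\partial_\theta,\qquad m^2\partial_y=n\mathcal D,\qquad \mathcal D=m\partial_m-\theta\partial_\theta .$$

**Proposition 9:** *Equations (2) and (3) have a solution for which*
$$\mathcal Y=\big(a/m,\ b/m,\ (x-V)/m^3,\ (y-Z)/m^3\big)$$
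*is analytic in $(\theta,m)$ near $[0,\theta_1]\times\{0\}$. At $m=0$ it reduces to a solution of (5) covered by Lemmas 7 and 8. It is a regular solution on some $T_\varepsilon$ and satisfies (4).*

**Proof:** For small $\theta$, write
$$V=\sigma^2(P(m)+mY_1),\qquad Z=M-\sigma^2m(\kappa+Y_2).$$
By the implicit function theorem, the second and fourth equations of (3) determine $r>0$ and $b/m$ as analytic functions of $(\theta,m,Y,\mathcal DY)$ near zero. We have $b/m=1-\omega\theta r+O(\theta^2)$, and $r=r_0$ when $\theta$, $Y$, and $\mathcal DY$ vanish. The other two equations then express $V_x-P(m)$ and $Z_x+\kappa m$ as $m\theta$ times analytic functions. That is,
$$\theta Y_\theta+2Y=\theta\,\Phi(\theta,m,Y,\mathcal DY).$$
Solving for $\theta Y_\theta$, again by the implicit function theorem, gives
$$\theta Y_\theta+2Y=\theta\,\Psi(\theta,m,Y,mY_m),\qquad Y|_{\theta=0}=0,$$
with $\Psi$ analytic.

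This is a Fuchsian problem of the kind treated by Baouendi and Goulaouic (1976). It has a unique formal solution, in which the coefficient of $\theta^j$ is obtained by dividing by $j+2$. That solution is majorized by the solution of $Y_\theta=\Psi^+$ with zero data, where $\Psi^+$ majorizes $\Psi$. It therefore converges by the Cauchy–Kovalevskaya theorem.

At $m=0$ the scaled equations are (5), with $s=\theta^2$. The ratio $\rho$ is an analytic coordinate at $\theta=0$, and $(\mu,\nu)=(1,0)$ there. Lemmas 7 and 8 thus continue $\mathcal Y(\theta,0)$ analytically to $\theta_1$.

For $\theta>0$, take the strategy system together with the equations for $V_x$ and $Z_x$. By Lemma 8(ii), near this continued solution they have the analytic form
$$\mathcal Y_\theta=\mathcal A(\theta,m,\mathcal Y)\,m\mathcal Y_m+\mathcal B(\theta,m,\mathcal Y).$$
Suppose the solution is known near $(\theta',0)$. Rescaling $m$ leaves $m\partial_m$ unchanged and makes the data at $\theta'$ as close to constant as we wish on the complex unit disc. The Cauchy–Kovalevskaya theorem then continues the solution near $m=0$ by a step in $\theta$ that is uniform on compact subsets of $(0,\theta_1]$. Finitely many steps reach $\theta_1$. All of (3) persists by analyticity.

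For small $m$ the rates are small, and positive for $x>0$, while $V_x$ and $Z_y$ are close to $1$. Each maximand in (1) is concave for small $u$ and negative for all other $u$, so (3) implies (1). Also $V_x<1$, so $V\le x$. The first derivatives of $V$ and $Z$ are analytic in $(\sigma,y)$ for $y>0$, which gives the required smoothness. On the diagonal $\theta=1+O(m)$, and (4) follows from Lemma 8(iv). □

### 2.3 Uniqueness Near the Exhaustion Boundary

Fix any regular solution. In this subsection $y$ is small, and the symbols $O$ and $o$ refer to $x\to0$, locally uniformly in $y>0$. Put
$$G=P(m)x-V,\qquad h=Z_x+\kappa m .$$

**Lemma 10:** *On $x=0$ we have $b=m$, $V_x=P(m)$, and $h=0$. Near $x=0$ we have $0\le G\le C_0x^{3/2}$, with $C_0$ locally uniform in $y$, and*
$$\vartheta aG_x+bG_y\ge\tfrac13(x+a^2)\qquad\text{for }1\le\vartheta\le2. \tag{11}$$

**Proof:** By continuity, (1) holds on $x=0$. This gives $b=m$ and $V_x\ge P(m)$ there. Near the axis the last three equations of (3) hold even where $a=0$. The third gives
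$$b-m=\Big(\frac h{m\Lambda}-\omega\Big)a+O(a^2+x). \tag{12}$$

Suppose $V_x(0,y_0)>P(m(y_0))$. Then $a=0$ nearby, so $V=-bV_y$. Integrating in $y$, dividing by $x$, and letting $x\to0$ shows that $V_x(0,y)/M'(y)$ is locally constant. The ratio $P(m)/M'$ exceeds $1$ and increases with $y$. The strict inequality therefore persists for all $y<y_0$, and $V_x(0,y)/M'(y)$ is a constant greater than $1$. Since $M'(0)=1$, this contradicts $V\le x$.

Hence $G_x=o(1)$ and $G=o(x)$, and (3) gives
$$bG_y=(k+o(1))x-(\kappa+o(1))a^2. \tag{13}$$
Follow $\dot x=-a$, $\dot y=-b$ from $(x_0,y_0)$ for a fixed short time, stopping if the axis is reached. On this path $-\dot G=(k+o(1))x+o(1)a$ and $\int a\,d\tau\le x_0$. Thus $\int x\,d\tau=o(x_0)$. Since $x$ is monotone, the terminal stock is $o(x_0)$.

For $H=M-Z-\kappa mx$, (1) and (12) give
$$-\dot H=[M+bM'-bP(b)]+b[P(b)-P(Q)]-\kappa ma+O(x)=o(1)a+O(x),$$
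because the first bracket is $O((b-m)^2)$. Integration gives $H(x_0,y_0)=o(x_0)$. That is, $h=0$ on the axis.

It now follows from (12) that $G_x=(c\kappa+o(1))a+O(x)$ where $a>0$. Where $a=0$ we have $V_x\ge P(b)$, so $G_x\le O(x)$. With (13), this proves (11).

Integrate (11) with $\vartheta=1$ along the path above. If $x_1$ is the terminal stock, the terminal value of $G$ is $o(x_1)$, while the integral is at least a fixed positive multiple of $x_1$. Hence $G\ge0$. Finally, along $\dot x=-\sqrt x$, $\dot y=-b$,
$$-\dot G\le C\sqrt x\,a+Cx-\tfrac12\kappa a^2\le C'x .$$
This path reaches the axis in time $2\sqrt{x_0}$, which gives the upper bound. □

**Proposition 11:** *For all small $y_0>0$, the regular solution equals the reference solution near $(0,y_0)$.*

**Proof:** *A hyperbolic form.* Put $v=V/x$, $\ell=(M-Z)/x$, and $U=(r,h)$. For now, consider points at which $r$ lies in a fixed compact subset of $(0,\infty)$. The third equation of (3) determines $b$ smoothly from $(\sigma,y,U,\ell)$, and then
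$$V_x=P(m)-\kappa\sigma r\Big(c+\frac h{m\Lambda}\Big)+\sigma^2\phi_1,\qquad V_y=\frac{\sigma^2(\kappa r^2-v)}m+\sigma^3\phi_2,$$
$$Z_x=h-\kappa m,\qquad Z_y=M'-\frac{\sigma rh}m+\sigma^2\phi_3,$$
where the $\phi_i$ are smooth in $(\sigma,y,U,v,\ell)$. The quantities
$$\sigma v_\sigma=2(V_x-v),\qquad \sigma\ell_\sigma=-2(Z_x+\ell),\qquad \sigma v_y,\qquad \sigma\ell_y \tag{14}$$
are smooth functions of the same variables. Equality of mixed derivatives gives, almost everywhere,
$$\begin{pmatrix}r&0\\ h&r\end{pmatrix}\sigma U_\sigma+\begin{pmatrix}cm+h/\Lambda&r/\Lambda\\ 0&2m\end{pmatrix}\sigma U_y=\binom{r_0^2-r^2}{-rh}, \tag{15}$$
up to corrections, in both matrices and on the right, equal to $\sigma$ times smooth functions.

Since $h=o(1)$, the system is strictly hyperbolic. Its slopes $dy/d\sigma$ are $\lambda_R=cm/r+o(1)$ and $\lambda_S=2m/r+o(1)$. Choose Riemann invariants $R$ and $S$: smooth functions of $U$ and the parameters $(\sigma,y,v,\ell)$ whose $U$-gradients are the corresponding left eigenvectors.

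Normalize by $R=r$ on $h=0$. Define $S$ only near $r=r_0$, and normalize by $S=h$ on $r=r_0$. At $\sigma=0$ neither function depends on $(v,\ell)$. Also $S=0$ when $\sigma=h=0$, because the left eigenvector there is $(0,1)$.

By (14) and (15), each invariant satisfies a transport equation with smooth right side. In particular,
$$\sigma(\partial_\sigma+\lambda_R\partial_y)R=\frac{r_0^2-R^2}{R}+o(1),\qquad R=r+o(1). \tag{16}$$
The functions and slopes are locally Lipschitz for $\sigma>0$, so these equations hold along every characteristic.

*Bounds on $r$.* Choose $\eta<\min(1/2,\,1/(48C_0))$ and $K>\max(1,\,18C_0)$, and apply the construction on $r\in[\eta/4,4K]$. The $R$-characteristics are paths $\dot x=-\vartheta a$, $\dot y=-b$ with $\vartheta=2/c+o(1)$. Using a cutoff in $r$, modify $R$ and $\vartheta$ outside $[\eta/2,2K]$ and extend them to all $r\ge0$. This can be done so that both are locally Lipschitz, $R=(1+o(1))r$, and $1\le\vartheta\le2$.

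The variable $\sigma$ decreases along these paths. By (16), the sets $\{R\le\eta\}$ and $\{R\ge K\}$ are forward invariant near the axis.

A path starting at $x_0$ with $R\ge K$ keeps $r\ge K/2$ and reaches the axis in time $O(\sqrt{x_0})$. By (11), the initial value of $G$ is at least $Kx_0^{3/2}/18$. A path starting with $R\le\eta$ keeps $r\le2\eta$, so $x\ge x_0/4$ for a time $\sqrt{x_0}/(4\eta)$. By (11) and $G\ge0$, the initial value of $G$ is at least $x_0^{3/2}/(48\eta)$. Both conclusions contradict Lemma 10.

Hence $\eta<R<K$ near the axis. By (16), $R^2$ is a bounded solution of
$$\frac{d(R^2)}{d\ln\sigma}=2(r_0^2-R^2)+o(1)$$
on a half-line extending to $\ln\sigma=-\infty$. Therefore $r=r_0+o(1)$.

*Comparison.* The vector $X=(S,R,v,\ell)$ tends to $(0,r_0,P(m),\kappa m)$, as does the corresponding vector $X^*$ for the reference solution. Both satisfy
$$\sigma(\partial_\sigma+\lambda_j\partial_y)X_j=F_j(\sigma,y,X),$$
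with slope zero for $v$ and $\ell$. By (14) and (15), the Jacobian $\mathcal J$ of $F$ at the limit has diagonal $(-1,-2,-2,-2)$. Its other nonzero entries lie in the first column.

Since $X^*_y$ is bounded, $\delta=X-X^*$ satisfies
$$\sigma(\partial_\sigma+\lambda_j\partial_y)\delta_j=(\mathcal J\delta)_j+o(1)|\delta| .$$
Take a thin trapezoid based on the axis that contains all characteristics from its points to the axis. Integrating along them, and using the boundedness of $\delta$, gives in the supremum norm
$$\|\delta_1\|\le o(1)\|\delta\|,\qquad \|\delta_j\|\le C\|\delta_1\|+o(1)\|\delta\|\quad(j>1).$$
For a sufficiently thin trapezoid, $\delta=0$. □

### 2.4 Continuation Across the Change of Type

Let $L$ be the principal part of the strategy system, evaluated on the reference solution. Put $\mathbf u=(a-a^*,b-b^*)$ and $\mathbf w=(V-V^*,Z-Z^*)$. Near any interior point at which the two solutions agree, both satisfy (3). Because $a$ and $b$ are Lipschitz there, subtraction gives
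$$|L\mathbf u|+|\nabla\mathbf w|\le C(|\mathbf u|+|\mathbf w|)\quad\text{a.e.} \tag{17}$$

**Lemma 12:** *Let $L$ be a real analytic first-order $2\times2$ operator in the plane, and let Lipschitz functions $(\mathbf u,\mathbf w)$ satisfy (17).*

*(a) If they vanish on one side of a smooth noncharacteristic curve along which $L$ is strictly hyperbolic, they vanish near the curve.*

*(b) If $L$ is elliptic on a connected open set and they vanish on a nonempty open subset, they vanish throughout the set.*

*(c) Suppose the discriminant has a simple zero along a noncharacteristic curve. If they vanish on the hyperbolic side, they vanish near the curve.*

**Proof:** For (a), diagonalize $L$, integrate along characteristics, and apply Gronwall's inequality.

For the other parts, reduce $L$ locally to $\partial_t+\mathcal A\partial_s$. Where $L$ is elliptic, let $\lambda$ be a complex eigenvalue of $\mathcal A$, with left eigenvector $l=(\lambda-\mathcal A_{22},\mathcal A_{12})$. Put
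$$\mathcal L=\partial_t+\lambda\partial_s,\qquad F=(l\cdot\mathbf u,\ \mathbf w).$$
In case (b), (17) gives $|\mathcal LF|\le C|F|$ locally. The conclusion is the theorem of Carleman (1939): for an elliptic complex vector field in the plane, a solution of this inequality that vanishes on an open set vanishes on the connected domain.

For (c), work near a point of the curve, taken as the origin. Let the curve be $t=0$ and the elliptic side $t>0$. Then $\lambda=\lambda_0+i\sqrt{tj}$, with $\lambda_0$ and $j>0$ real analytic. One off-diagonal entry of $\mathcal A(0)$ is nonzero, since otherwise the discriminant would vanish to second order. We may assume that it is $\mathcal A_{12}$.

Then $|\mathbf u|\le Ct^{-1/2}|F|$ and $\mathcal Ll=(i\sqrt{tj}/(2t),\,0)+O(1)$. Since $\operatorname{Im}(l\cdot\mathbf u)=\sqrt{tj}\,\mathbf u_1$,
$$|\mathcal LF|\le\Big(\frac1{2t}+\frac C{\sqrt t}\Big)|F|,\qquad |F|\le Ct .$$

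The field $2\sqrt t\,\mathcal L$ is analytic in $(\sqrt t,s)$. By the Cauchy–Kovalevskaya theorem it has a first integral $\xi-i\eta$ equal to $s$ on $t=0$, and
$$\xi=s+O(t),\qquad \eta=\tfrac23\sqrt j\,t^{3/2}\big(1+O(\sqrt t)\big).$$
In the coordinates $(\xi,\eta)$ we have $\mathcal L=(\mathcal L\eta)\,\bar\partial$, where $\bar\partial=\partial_\eta+i\partial_\xi$ and $|\mathcal L\eta|=\sqrt{tj}\,(1+o(1))$. The coefficient $1/(2t)$ becomes $(1+o(1))/(3\eta)$. On a small half-disc, therefore,
$$|\bar\partial F|\le\frac{2}{5\eta}|F|,\qquad |F|\le C\eta^{2/3}. \tag{18}$$

For compactly supported Lipschitz $W$ in $\eta>0$, integration by parts gives the standard weighted inequality (Hörmander, 1965)
$$\int e^{2\varphi}|\bar\partial W|^2\ge2\int e^{2\varphi}(\varphi_{\xi\xi}+\varphi_{\eta\eta})|W|^2 .$$
Take $\varphi=-\frac18\ln\eta+N\psi$, where $\psi=\eta^2-\xi^2-\eta$ is harmonic. In $L^2$ norms this yields
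$$\|e^\varphi\bar\partial W\|\ge\tfrac12\|e^\varphi W/\eta\| .$$
The inequality applies to $W=\chi F$, where $\chi$ is a cutoff equal to $1$ near the origin. Indeed, by (18), a further cutoff at height $\eta=\epsilon$ produces an error whose squared norm is $O(\epsilon^{4/3-1/4-1})\to0$. Hence
$$\big(\tfrac12-\tfrac25\big)\|e^\varphi\chi F/\eta\|\le\|e^\varphi F\,\bar\partial\chi\| .$$
On the support of $\bar\partial\chi$ in the half-disc, $\psi\le-\epsilon_0$ for some $\epsilon_0>0$. Letting $N\to\infty$ gives $F=0$ wherever $\psi>-\epsilon_0$. □

**Proof of Theorem 6:** By Proposition 9, only uniqueness remains.

In the variables $(p,q)$, the characteristic determinant of $L$ has coefficients that depend analytically on $a^*$, $b^*$, $V^*_y/a^*$, and $Z^*_x/b^*$. These are analytic in $(\theta,m)$ up to $\theta=0$, and the determinant reduces to (10) at $m=0$. By Lemma 8(iii), for small $m$ the discriminant has a simple zero on an analytic curve $\theta=\theta_0(m)<1$. The operator is strictly hyperbolic for smaller $\theta$, and elliptic for larger $\theta$ up to $\theta_1$.

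The conormal of a curve $\theta=\phi(\ln m)$ has $(p,q)$ proportional to
$$\big(r^*/2,\ -n(b^*/m)(\theta+\phi')\big).$$
At $m=\phi'=0$ the determinant is nonzero on $[0,\theta_1]$, by Lemma 8(ii) and by direct evaluation at $\theta=0$. All such curves are therefore noncharacteristic when $m$ and $|\phi'|$ are small. This includes the curve $\theta=\theta_0(m)$.

Fix a small $\delta>0$. For sufficiently small $m_*$ and $0<\tau<1$, consider the compact sets
$$0\le\theta\le\theta_0(m)\big[\tau-\delta\ln^2(m/m_*)\big].$$
Their boundaries off the axis are noncharacteristic and lie in the hyperbolic region. By Proposition 11, the two solutions agree near the axis, and thus near these sets for small $\tau$. By Lemma 12(a) and compactness, the set of $\tau$ with this property is open and closed in $(0,1)$.

Varying $m_*$ shows that the solutions agree for $\theta<\theta_0(m)$ and all small $m$. Lemma 12(c) carries the agreement into the elliptic region. Inequality (17) holds near every limit point of the set of agreement, so Lemma 12(b) extends the agreement over the connected region $\{\theta>\theta_0(m),\ x<y<\varepsilon'\}$. □

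## 3 IMPLICATIONS FOR SUBGAME PERFECT EQUILIBRIUM

**Theorem 13:** *Under Assumption 1, the duopoly has no regular MPE on any square $[0,\varepsilon)^2$.*

**Proof:** Suppose that one exists. By Proposition 5 and Theorem 6, near the origin the value of firm 2 is
$$Z(x,y)=Z^*(x,y)\ \text{ for }x<y,\qquad Z(x,y)=V^*(y,x)\ \text{ for }x>y .$$
Fix a small $y$ at which $V^*(y,y)>Z^*(y,y)$, as (4) permits. Near $(y,y)$ the strategy of firm 1 extends analytically from each side of the diagonal, and off the diagonal it is bounded by some $\bar a$.

From the state $(y,y+\delta)$, let firm 2 extract at rate $\bar a+1$ for time $2\delta$ and then return to its strategy. The path crosses the diagonal at a single instant, so the actions prescribed on the diagonal are immaterial. It ends on the other side, within $O(\delta)$ of $(y,y)$.

As $\delta\to0$, the profit from this deviation tends to $V^*(y,y)$, while the equilibrium profit tends to $Z^*(y,y)$. The deviation is profitable for small $\delta$, a contradiction. □

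An MPE for any positive initial stocks must cover all smaller stocks, so the conclusion does not depend on the size of the reserves. With more than two identical firms, no MPE can be regular on the subgames in which two firms remain.

**Corollary 14:** *Let $P(Q)=1-Q$. On no square $[0,\varepsilon)^2$ does (1) have a solution that is $C^1$ away from the origin, is $C^2$ in the interior, and satisfies $V\le x$, $Z\le y$, and*
$$V(0,y)=Z(x,0)=0,\qquad V(x,0)=M(x),\qquad Z(0,y)=M(y).$$

**Proof:** The pair $(a,b)$ is the static Cournot equilibrium with costs $(V_x,Z_y)$, and it is a Lipschitz function of those costs. On $x=0$ we have $a^2=V+bV_y=0$, and similarly $b=0$ on $y=0$. Theorem 6 therefore applies on both sides of the diagonal. Continuity of $Z$ gives $Z^*(y,y)=V^*(y,y)$ for small $y$, contrary to (4). □

This is the deterministic two-firm system of Harris et al. (2010) in the case where the alternative technology is too expensive to be used.

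## 4 SUMMARY AND CONCLUSIONS

We have shown that the continuous-time exhaustible resource duopoly has no Markov perfect equilibrium under the following conditions:

1) The firms have the same constant unit cost and the same discount rate.
2) Inverse demand has a finite choke price and is analytic, with negative slope, at zero output.
3) Strategies and values have the smoothness of Definition 3 at unequal stocks.

For small stocks, the conditions at the exhaustion of one firm determine both strategies throughout the region in which that firm is smaller. In this solution, being the smaller firm carries an advantage that does not vanish as the stocks become equal.

The advantage is slight. The polynomials in Lemma 7 suggest $\gamma\approx6\times10^{-4}$, although only $\gamma>0$ has been proved and used. A computation of modest accuracy could therefore appear to find a smooth equilibrium where none exists.

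The theorem does not exclude equilibria that are less regular off the diagonal or that depend on history. It also does not cover unequal or quadratic costs, such as those in the example of Macal and Hurter. Such costs change the small-stock equation (6), and Lemma 7 would have to be proved for the new equation.
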